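# Exact Linearization of Monotone Semidefinite Complementarity Problems with Cubic Data or Quartic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the semidefinite complementarity problem (SDCP) defined by a polynomial map of degree at most three that is monotone on the whole space. We show that it is the exact projection of a monotone semidefinite *linear* complementarity problem, and is therefore equivalent to a semidefinite program. The linear problem has one additional block. Its order is bounded in terms of the dimension alone, although the bound is not explicit. For a maximal monotone semialgebraic $C^3$-manifold with quartic growth, we obtain such a linearization on bounded sets, with an order depending on the data. Additional blocks of order two do not suffice, and the cubic theorem fails if monotonicity is assumed only on a spectrahedron.

**Key words** Monotone Semidefinite Complementarity Problem, Semidefinite Representation, Sums of Squares, Real Closed Field

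## 1 Introduction.

Let $\mathcal S(n)$ be the space of real symmetric $n\times n$ matrices, and let $\mathcal S=\mathbf{diag}\{\mathcal S(n^1),\dots,\mathcal S(n^l)\}$ have dimension $N$. This space carries the inner product $X\bullet Y=\mathbf{Tr}\,XY$, its norm $\|\cdot\|$, and the positive semidefinite cone $\mathcal S_+$. For $p=(X,Y)$ and $p'=(X',Y')$, put
$$k(p,p')=(X-X')\bullet(Y-Y').$$
A set $\mathcal F\subset\mathcal S\times\mathcal S$ is *monotone* if $k\ge0$ on $\mathcal F\times\mathcal F$. For a maximal monotone $\mathcal F$, Shida and Shindoh [22] studied the problem
$$\textbf{SDCP}\qquad\text{find }(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\ \text{ with }\ X\bullet Y=0.\tag{1}$$
When $\mathcal F$ is affine, (1) is called a monotone SDLCP.

The affine problem admits interior-point methods with polynomial iteration bounds [12], and it reduces to a semidefinite program (SDP) [11]. For nonlinear $\mathcal F$, the method of [22] has no iteration bound, and it needs tangent spaces of $\mathcal F$ and curves in $\mathcal F$. We ask when the nonlinear problem is an affine one in more variables.

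**Definition 1.1.** A *linear lift* of order $r$ of a set $\mathcal K\subset\mathcal S\times\mathcal S$ is a maximal monotone affine subspace $\mathcal L$ of $\mathbf{diag}\{\mathcal S,\mathcal S(r)\}^2$ with the following property. For each $(X,Y)\in\mathcal K$ there are $U,V\succeq O$ such that
$$U\bullet V=0,\qquad(\mathbf{diag}\{X,U\},\mathbf{diag}\{Y,V\})\in\mathcal L.$$
The lift is *skew* if $k$ vanishes on $\mathcal L\times\mathcal L$. ∎

**Example 1.2.** The map $(x,y)\mapsto(\frac43x^3,\ y-2x^2)$ is strictly monotone on $\mathbb R^2$, since on its graph
$$k=\big((y-x^2)-(y'-x'^2)\big)^2+\tfrac13(x-x')^4.$$
Along the whole parabola $y=x^2$, the function $k$ vanishes to fourth order. This cannot happen for the gradient of a smooth strictly convex function, because the gradient would be constant along such a curve. ∎

Conic representations of monotone maps were studied by Nesterov and Nemirovskii [15, Section 7.4] and by Juditsky and Nemirovski [9]. They give a calculus that builds representations from a list of basic examples. For convex sets, the general existence theorems of Helton and Nie [8] and Scheiderer [21] assume positive curvature or a sum-of-squares certificate of convexity. Scheiderer [19] showed that convexity and semialgebraicity alone do not suffice. His obstruction arises when a nonnegative function vanishes to order four or more along a family of points. Example 1.2 shows that monotone cubic maps have this kind of degeneracy.

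Our results are as follows.

- Every polynomial map of degree at most three that is monotone on all of $\mathcal S$ has a skew lift, of an order depending only on $N$ (Theorem 2.1). No strict monotonicity, potential or algebraic certificate is assumed.
- A maximal monotone semialgebraic $C^3$-manifold with $k(p,p')\ge c\|p-p'\|^4$ has skew lifts on bounded sets (Theorem 2.2).
- A skew lift turns (1) into an SDLCP and an SDP, and controls approximate solutions (Theorem 2.3).
- Example 1.2 has no lift with blocks of order at most two. Some cubic maps that are monotone on a spectrahedron have no lift there (Section 5).

We do not estimate the order of the lifts, and we do not treat higher degrees without the growth condition.

We write $|\cdot|$ for the Euclidean norm, $M[x,y]=x^\top My$, $M[x]=M[x,x]$, and $\operatorname{sym}M=(M+M^\top)/2$. The letters $\epsilon$ and $C$ denote positive real numbers.

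## 2 Linear Lifts.

For $0<\rho\le\infty$, let $\mathcal F_\rho=\{(X,Y)\in\mathcal F:\|X+Y\|\le\rho\}$. By Minty's theorem [14], $(X,Y)\mapsto X+Y$ is a homeomorphism from a maximal monotone $\mathcal F$ onto $\mathcal S$. Thus $\mathcal F_\rho$ is compact for finite $\rho$.

**Theorem 2.1.** *There is a number $r(N)$ with the following property. Let $\Phi:\mathcal S\to\mathcal S$ be a monotone polynomial map of degree at most three, and let $\mathcal F^0$ be a maximal monotone affine subspace. Then*
$$\mathcal F=\{(X,\Phi(X)+Y):(X,Y)\in\mathcal F^0\}$$
*has a skew lift of order $r(N)$.*

This $\mathcal F$ is maximal monotone by [17]. The theorem covers, among others, the optimality conditions for convex quartic objectives and convex-concave quartic games under linear and semidefinite constraints.

**Theorem 2.2.** *Let $\mathcal F$ be maximal monotone and semialgebraic, and let $\rho<\infty$. Suppose that a relatively open neighborhood of $\mathcal F_\rho$ in $\mathcal F$ is a $C^3$-manifold on which $k(p,p')\ge c\|p-p'\|^4$, with $c>0$. Then $\mathcal F_\rho$ has a skew lift.*

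Both theorems are proved in Section 4. We first describe what a lift provides.

**Theorem 2.3.** *Let $\mathcal F$ be maximal monotone and let $\mathcal L$ be a linear lift of $\mathcal F_\rho$.*

(i) *If $(\mathbf{diag}\{X,U\},\mathbf{diag}\{Y,V\})\in\mathcal L$, $U,V\succeq O$ and $\|X+Y\|\le\rho$, then $\operatorname{dist}((X,Y),\mathcal F)^2\le2\,U\bullet V$.*

(ii) *Among pairs with $\|X+Y\|\le\rho$, the solutions of (1) are exactly the projections of the solutions of the SDLCP defined by $\mathcal L$.*

(iii) *If $\mathcal L$ is skew, then $X\bullet Y+U\bullet V$ is affine on $\mathcal L$. Its minimization over the positive semidefinite points of $\mathcal L$ is an SDP, whose feasible points of value zero are the solutions of this SDLCP.*

*Proof:* Choose $(X',Y')\in\mathcal F_\rho$ with $X'+Y'=X+Y$, and lift it by $U',V'$. Monotonicity of $\mathcal L$ gives
$$0\le-\|X-X'\|^2+(U-U')\bullet(V-V')\le-\|X-X'\|^2+U\bullet V.$$
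This proves (i), and (ii) follows. For (iii), fix $(W_0,Z_0)\in\mathcal L$ and expand $(W-W_0)\bullet(Z-Z_0)=0$. ∎

When $\rho=\infty$, a translate of $\mathcal L$ lifts the translate $\mathcal F+B$. Hence the centers of [22], the points of $(\mathcal F+B)\cap(\mathcal S_+\times\mathcal S_+)$ with $X^qY^q=a^qI$, are also projections of points of the linear problem. The additional block has weight zero.

A *factorization* of $k$ on $\mathcal K$ is an identity $k(p,p')=2\,U(p)\bullet V(p')$ with maps $U,V:\mathcal K\to\mathcal S(r)_+$. The next lemma is an analogue of the factorization theorem for convex sets [6].

**Lemma 2.4.** *A factorization of order $r$ yields a skew lift of order $r$. A linear lift of order $r$ yields a factorization whose order is bounded in terms of $r$ and $N$.*

*Proof:* In a factorization, $U(p)\bullet V(p)=0$. For two lifted points, the value of $k$ is therefore
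$$k(p,p')-U(p)\bullet V(p')-U(p')\bullet V(p)=0.$$
By polarization, the differences of the lifted points span a totally isotropic subspace for the form $(W,Z)\mapsto W\bullet Z$. Extend it to a maximal totally isotropic subspace. This has half the ambient dimension, so its translate through the lifted points is maximal monotone.

Conversely, the form $W\bullet Z$ is positive semidefinite on the direction space of a lift. Hence
$$k(p,p')=|T(p)-T(p')|^2+U(p)\bullet V(p')+V(p)\bullet U(p'),\tag{2}$$
where $T(p)$ is a linear function of the lifted point. Each $(t-t')^2$ has a factorization of order two, and factorizations add by taking block-diagonal matrices. ∎

## 3 Sums of Squares in Tensor Products.

We use Scheiderer's technique of tensor evaluation [20, 21]. For Tarski's transfer principle, semialgebraic choice and generic smoothness, see [2].

The fields $R,K,L$ below are real closed, with $\mathbb R\subset R$ and $R\subset K,L$. An element is *bounded* if its absolute value is at most an integer. A bounded element $a$ differs by an infinitesimal from a unique real number $\bar a$, its *residue*. We write $a\ll b$ if $a/b$ is infinitesimal.

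Put $\mathcal A=K\otimes_RL$. We identify $K$ and $L$ with the two factors, and mark elements of $L$ by primes. Let $\Sigma$ be the set of sums of squares in $\mathcal A$, and write $f\le_\Sigma g$ for $g-f\in\Sigma$. Such inequalities between elements of $\Sigma$ can be multiplied.

A *placement* is a pair of $R$-embeddings of $K$ and $L$ into one real closed field. We write $f=O(g)$ if at every placement $|f|\le Cg$ for some $C$. We write $f=o(g)$ if at every placement $|f|\le\epsilon g$ for every $\epsilon$.

Let $\mathcal B\subset\mathcal A$ be the subring generated by the bounded elements of $K$ and $L$. Let $\mathfrak m$ be its ideal generated by the infinitesimals, so that $\mathcal B=\mathbb R\oplus\mathfrak m$. For $|a|,|b'|<1$,
$$2(1+ab')=(1+a)(1+b')+(1-a)(1-b')\in\Sigma.$$
After scaling and adding, this gives, for $\mu\in\mathfrak m$, $b\in\mathcal B$ and $f,g\in\mathcal A$,
$$\epsilon+\mu\in\Sigma,\qquad b^2\le_\Sigma C\ \text{ for some }C,\qquad\pm\mu fg\le_\Sigma\epsilon(f^2+g^2).\tag{3}$$

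**Lemma 3.1.** *Let $M\subset R^m$ be semialgebraic and let $e$ be a polynomial over $R$. If $e(p,p')\in\Sigma$ for all $K,L$, $p\in M(K)$ and $p'\in M(L)$, then $e$ has a factorization on $M$.*

*Proof:* An identity $e(p,p')=\sum_j(\sum_ia_{ij}b'_{ij})^2$ follows from finitely many $R$-linear relations among monomials in $p$ and the $a_{ij}$, together with such relations in $L$. Let $P\subset R^m$ be the set of points for which the first relations can be solved for the $a_{ij}$, and define $P'$ likewise. These sets are semialgebraic, with $p\in P(K)$ and $p'\in P'(L)$. The identity holds on $P\times P'$ with semialgebraic functions $a_{ij},b'_{ij}$.

By the compactness theorem, finitely many such rectangles cover $M\times M$. Refine them to disjoint rectangles, extend the functions by zero, and add the identities. Finally, $(a^\top b)^2=aa^\top\bullet bb^\top$. ∎

The next lemma converts estimates into sums of squares.

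**Lemma 3.2.** *Let $p\in K^m$, $p'\in L^m$, $d=p-p'$ and $e\in\mathcal A$.*

(i) *If $e=o(|d|^4)$, then $\pm e\le_\Sigma\epsilon|d|^4$ for every $\epsilon$.*

(ii) *If $e=O(|d|^4)$, then $\pm e\le_\Sigma C|d|^4$ for some $C$.*

*Proof:* See the Appendix. ∎

Two points have the *same type* if they lie in the same $R$-semialgebraic sets. A point $w\in K^m$ lies on an $R$-semialgebraic manifold $Z$ whose dimension is the transcendence degree of $R(w)$ over $R$. Every $R$-semialgebraic function defined at $w$ is smooth on $Z$ near $w$. *Derivatives at $w$* will mean derivatives along $Z$.

We use the following theorem of Kurdyka [13]; see [16] for arbitrary real closed fields. Every semialgebraic subset of $R^m$ is a finite union of semialgebraic pieces in which any two points $a,b$ are joined by a semialgebraic piecewise $C^1$ path on $[0,1]$ with speed at most $C_m|a-b|$. The integer $C_m$ depends only on $m$.

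**Lemma 3.3.** *Let $w\in K^m$ and $w'\in L^m$ have the same type. Let $\psi$ be $R$-semialgebraic, and suppose that its derivative at $w$ differs infinitesimally from the restriction of a real linear map $\ell$. Then*
$$\psi(w)-\psi(w')=\ell(w-w')+o(|w-w'|).$$

*Proof:* Decompose the subset of $Z$ on which $\psi-\ell$ is smooth with derivative of norm at most $\epsilon$. The piece containing $w$ also contains $w'$, and $\psi-\ell$ is $C_m\epsilon$-Lipschitz on it. ∎

This is a form of the Jacobian property of non-archimedean geometry [7].

**Lemma 3.4.** *For $p\in K^m$ and $p'\in L^m$ there are $w\in K^m$ and $w'\in L^m$ of the same type with $|p-w|+|p'-w'|=O(|p-p'|)$.*

*Proof:* We use induction on the transcendence degree $j$ of $R(p)$. Choose $j$ coordinates giving a largest Plücker coordinate of the tangent space at $p$. Then $p=(p_0,f(p_0))$, where $f$ has bounded derivative at $p_0$. By the decomposition theorem, $f$ is $C$-Lipschitz on a semialgebraic set containing $p_0$. The formula $\inf_y(f(y)+C|x-y|)$, applied to each component, extends it to a semialgebraic Lipschitz map on $R^j$.

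If $p_0$ and $p_0'$ have the same type, as they do when $j=0$, take $w=p$ and $w'=(p_0',f(p_0'))$. Otherwise some semialgebraic set contains $p_0$ but not $p_0'$. Let $q_0\in K^j$ be a point of its boundary nearest to $p_0$. At every placement, $|p_0-q_0|\le|p_0-p_0'|$. The point $q=(q_0,f(q_0))$ has smaller transcendence degree and satisfies $|p-q|=O(|p-p'|)$. Apply the induction hypothesis to $q$ and $p'$. ∎

## 4 Construction of the Factorization.

Let $\Phi$ be a monotone $C^3$ map. Put $S=\operatorname{sym}D\Phi\succeq O$ and $H=\frac12D^2S$. Symmetry of $D^3\Phi$ gives Saint-Venant's compatibility identity
$$H(x,x)[y]+H(y,y)[x]=2H(x,y)[x,y].\tag{4}$$
This identity is what rules out Scheiderer's obstruction. Both main theorems follow from the next statement.

**Theorem 4.1.** *Let $S$ be an $R$-semialgebraic $C^2$ map with positive semidefinite $m\times m$ values. Let $H:\mathbb R^m\times\mathbb R^m\to\mathcal S(m)$ be symmetric and bilinear. Let $p\in K^m$, $p'\in L^m$ and $d=p-p'$. Assume one of the following.*

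(G) *$S$ is a polynomial map of degree at most two on $R^m$, and $\frac12D^2S-H$ has infinitesimal coefficients. Put $\mathcal W=\mathbb R^m$.*

(L) *$R=\mathbb R$, the map $S$ is defined near $p_0=\bar p=\bar p'$, and $H=\frac12D^2S(p_0)$. Put $\mathcal W=\ker S(p_0)$.*

*Let $A(x)$ be a real matrix depending linearly on $x$. Suppose that*
$$\tilde H(x,y)=H(x,y)+\operatorname{sym}\big(A(x)^\top A(y)\big)$$
*satisfies (4), and that $\tilde H(x,x)[x]>0$ for all nonzero $x\in\mathcal W$. Then every $\kappa\in\mathcal A$ with*
$$\kappa=\tfrac12\big(S(p)+S(p')\big)[d]-\tfrac16H(d,d)[d]+\tfrac1{12}|A(d)d|^2+o(|d|^4)\tag{5}$$
*is a sum of squares.*

*Proof:*

**Step 1: the square root of $S$.** Choose $w,w'$ by Lemma 3.4 and put $\Lambda=S^{1/2}$. Let $\sigma_1\le\dots\le\sigma_m$ be the eigenvalues of $\Lambda(w)$. In this step, matrix entries refer to an orthonormal eigenbasis.

Let $x,e$ be unit vectors, with $e$ in the span of the eigenvectors whose eigenvalues are at most $\sigma$. Then
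$$0\le S(w+tx)[e]\le\sigma^2+t\,(DS(w)x)[e]+O(t^2).$$
Taking $t=\pm\sigma$ shows that $(DS(w)x)[e]=O(\sigma)$. If $\sigma=0$, let $t\to0$ instead. In case (L), the bound is trivial when $\sigma$ is not infinitesimal. By polarization, the linear map
$$\Gamma_w(x)_{ab}=\frac{(DS(w)x)_{ab}}{\sigma_a+\sigma_b}\qquad(0/0=0)$$
is bounded. It depends semialgebraically on $w$ and satisfies $DS(w)x=\Lambda(w)\Gamma_w(x)+\Gamma_w(x)\Lambda(w)$.

Let $\Gamma$ be its residue, and put
$$\Theta(x,y)=2H(x,y)-\Gamma(x)\Gamma(y)-\Gamma(y)\Gamma(x).$$
For every $\zeta$, infinitesimal in case (L), Taylor's formula becomes
$$S(w+\zeta)=\big(\Lambda(w)+\Gamma_w(\zeta)\big)^2+\tfrac12\Theta(\zeta,\zeta)+o(|\zeta|^2).\tag{6}$$

Group the eigenvalues by order of magnitude, with the zero eigenvalues forming one group. Let $\lambda_1\ll\dots\ll\lambda_h$ be the largest members of the groups. Let $\Pi_j(w)$ be the spectral projection for the first $j$ groups, and let $\Pi_j$ be its residue. Put $\lambda_0=0$, $\Pi_0=O$, and
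$$\Gamma_j=\Pi_j\Gamma\Pi_j,\qquad\Theta_j=\Pi_j\Theta\Pi_j.$$
The grouping and all residues are the same at $w'$, since $w'$ has the same type.

We compute some derivatives at $w$ along a unit tangent vector $x$. The derivative of $\Lambda$ is $\Gamma_w(x)$: it solves the same linear equation, and its block on $\ker\Lambda(w)$ vanishes because $\Lambda\succeq O$. The derivative of $\Pi_j(\cdot)$ has entries $\Gamma_w(x)_{ab}/(\sigma_a-\sigma_b)=O(1/\sigma_b)$ for $\sigma_a\le\lambda_j<\sigma_b$. Apart from the transposed entries, all others vanish.

For a real vector $y$, consider
$$\Psi=DS(\cdot)y-\Lambda\Gamma(y)-\Gamma(y)\Lambda,\qquad\psi_j=\Pi_j(\cdot)\Psi\,\Pi_j(\cdot).$$
The entries of $\Psi(w)$ are $o(\sigma_a+\sigma_b)$, so $\psi_j(w)=o(\lambda_j)$. The derivative of $\Psi$ is $\Theta(x,y)+o(1)$. In each product below, differentiating a projection contributes only $o(1)$. Hence, up to $o(1)$, the derivatives are:

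| function | derivative |
|---|---|
| $\Lambda$ | $\Gamma(x)$ |
| $\Pi_j(\cdot)\Lambda\,\Pi_j(\cdot)$ | $\Gamma_j(x)$ |
| $\psi_j$ | $\Theta_j(x,y)$ |
| $\psi_j\otimes(I-\Pi_{j-1}(\cdot))$ | $\Theta_j(x,y)\otimes(I-\Pi_{j-1})$ |

Here $\otimes$ denotes the array of all products of entries. Lemma 3.3 applies to each row.

**Step 2: the small eigenvalues.** Let $\nu\ge0$ be the largest index with $\lambda_\nu=O(|p-w|)$ or $\lambda'_\nu=O(|p'-w'|)$. The first row of the table gives $\lambda_\nu-\lambda'_\nu=O(|d|)$. Therefore
$$s=|p-w|+\lambda_\nu\in K,\qquad s'=|p'-w'|+\lambda'_\nu\in L$$
are $O(|d|)$. If $\nu<h$, then $s\ll\lambda_{\nu+1}$ and $s'\ll\lambda'_{\nu+1}$.

Let $z$, $\alpha$ and $\Lambda_0$ be the residues of $(p-w)/s$, $\lambda_\nu/s$ and $\Pi_\nu(w)\Lambda(w)/\lambda_\nu$, again with $0/0=0$. Define the real quantities $z',\alpha'$ likewise. Put
$$v=d-sz+s'z',\qquad J=\alpha\Lambda_0+\Gamma_\nu(z),\qquad J'=\alpha'\Lambda_0+\Gamma_\nu(z').$$
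Then $w-w'=v+o(|d|)$. The second and third rows of the table give
$$\Gamma_\nu(d)=sJ-s'J'+o(|d|),\qquad\Theta_\nu(v,y)=o(|d|).\tag{7}$$

We claim that for all real $\beta$ and $\zeta$,
$$\big(\beta\Lambda_0+\Gamma_\nu(\zeta)\big)^2+\tfrac12\Theta_\nu(\zeta,\zeta)\succeq O.\tag{8}$$
Take $t=\lambda_\nu$ if this is positive. Otherwise take a positive infinitesimal $t$ in an extension field, with $t\ll\lambda_{\nu+1}$ if $\nu<h$. For a real vector $e=\Pi_\nu e$, put
$$e_1=\Pi_\nu(w)e,\qquad f=e_1-t\Lambda(w)^+\big(I-\Pi_\nu(w)\big)\Gamma_w(\zeta)e_1,$$
where $^+$ denotes the pseudoinverse. Then $f=e+o(1)$. By (6), the nonnegative element $S(w+t\zeta)[f]/t^2$ has residue
$$|(\Lambda_0+\Gamma_\nu(\zeta))e|^2+\tfrac12\Theta_\nu(\zeta,\zeta)[e].$$
This proves (8) for $\beta=1$. Homogeneity and continuity give the rest.

In particular, the matrix form
$$Q(a,b)=(aJ+bJ')^2+\tfrac12\Theta_\nu(az+bz',az+bz')$$
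is positive semidefinite for all real $a,b$. A positive semidefinite quadratic matrix form in two variables is a matrix sum of squares [4]. So
$$Q(a,b)=F(a,b)^\top F(a,b)\tag{9}$$
for a real matrix $F(a,b)$ that is linear in $(a,b)$.

**Step 3: a separating functional.** Put
$$\tilde\Lambda=\Lambda(w)+\Gamma_w(p-w),\qquad\tilde\Lambda'=\Lambda(w')+\Gamma_{w'}(p'-w'),\qquad\eta=\tfrac12(\tilde\Lambda+\tilde\Lambda')d.$$
The first row of the table gives $\tilde\Lambda-\tilde\Lambda'=\Gamma(d)+o(|d|)$. Substituting (6) and $H(d,d)=\Gamma(d)^2+\frac12\Theta(d,d)$ in (5), we obtain
$$\begin{aligned}\kappa={}&|\eta|^2+\tfrac1{12}|\Gamma(d)d|^2+\tfrac1{12}|A(d)d|^2\\&+\Big(\tfrac14s^2\Theta(z,z)+\tfrac14s'^2\Theta(z',z')-\tfrac1{12}\Theta(d,d)\Big)[d]+o(|d|^4).\end{aligned}\tag{10}$$

Let $\omega=|\eta|^2+|d|^4$, and let $\mathcal V$ be the real vector space of all $e\in\mathcal A$ with $\pm e\le_\Sigma C\omega$ for some $C$. By Lemma 3.2, $\kappa\in\mathcal V$.

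Suppose that $\kappa\notin\Sigma$. The element $\omega$ is an algebraic interior point of the cone $\Sigma\cap\mathcal V$. As in [3], separation gives a linear functional $E:\mathcal V\to\mathbb R$ with
$$E\ge0\ \text{ on }\Sigma\cap\mathcal V,\qquad E(\omega)=1,\qquad E(\kappa)\le0.$$

On the $\mathcal B$-module $\mathcal I=\{f:f^2\in\mathcal V\}$, the form $E(fg)$ is positive semidefinite. Write $\|f\|_E^2=E(|f|^2)$ for arrays with entries in $\mathcal I$, and call $f$ *null* if $\|f\|_E=0$. A null element is orthogonal to all of $\mathcal I$. By Lemma 3.2, elements that are $O(|d|^2)$ lie in $\mathcal I$, elements that are $o(|d|^2)$ are null, and $E$ vanishes on elements that are $o(|d|^4)$. By (3), $\mathfrak m\mathcal I$ is null.

The vectors $\Lambda(w)d$ and $\Lambda(w')d$ differ from $\eta$ by $O(|d|^2)$, so their entries lie in $\mathcal I$. If $a\in K$ and $a\ll\lambda_j$, then $a(I-\Pi_{j-1}(w))d$ is an infinitesimal matrix times $\Lambda(w)d$, and hence is null. The same holds at $w'$. We deduce that the following are null:

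(a) $s(I-\Pi_\nu)d$ and $s'(I-\Pi_\nu)d$;

(b) $\Theta_j(v,y)\otimes(I-\Pi_{j-1})d$, for all $j$ and all real $y$;

(c) $d\otimes(I-\Pi_{h-1})d$, in case (L) when $\lambda_h$ is not infinitesimal.

For (a), replacing a projection by its residue costs $o(|d|^2)$. For (b) with $j\le\nu$, use (7). For $j>\nu$, take for $a$ the entries of $\psi_j$, subtract the resulting null arrays at $w$ and $w'$, and use the last row of the table. For (c), the entries of $d$ lie in $\mathfrak m$, and those of $(I-\Pi_{h-1}(w))d$ lie in $\mathcal I$.

**Step 4: the value of $E(\kappa)$.** We have
$$\Theta(v,y)[d]=\sum_j\Theta_j(v,y)\big[(\Pi_j-\Pi_{j-1})d,\ (\Pi_j+\Pi_{j-1})d\big].$$
By (b), we may therefore replace $\Theta(d,d)$ in (10) by $\Theta(sz-s'z',sz-s'z')$ without changing $E(\kappa)$. By (a), we may then replace $\Theta$ by $\Theta_\nu$.

Put $g=\Pi_\nu\Gamma(d)(I-\Pi_\nu)d$. Since $\eta=\tilde\Lambda'd+\frac12(\tilde\Lambda-\tilde\Lambda')d$, formula (7) and (a) give, modulo null vectors,
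$$\Pi_\nu(w')\eta\equiv\tfrac12(sJ+s'J')d+\tfrac12g,\qquad\Pi_\nu\Gamma(d)d\equiv(sJ-s'J')d+g.$$
By (a), the entries of $g$ are orthogonal to those of $sd$ and $s'd$. The terms involving $J$, $J'$ and $\Theta_\nu$ add up to $\big(\frac14Q(s,s')+\frac1{12}Q(s,-s')\big)[d]$. Thus (9) yields
$$\begin{aligned}E(\kappa)={}&\|(I-\Pi_\nu(w'))\eta\|_E^2+\tfrac13\|g\|_E^2+\tfrac14\|F(s,s')d\|_E^2\\&+\tfrac1{12}\Big(\|(I-\Pi_\nu)\Gamma(d)d\|_E^2+\|A(d)d\|_E^2+\|F(s,-s')d\|_E^2\Big).\end{aligned}\tag{11}$$
Since $E(\kappa)\le0$, all six vectors in (11) are null.

If $E(|d|^4)=0$, then $\Pi_\nu(w')\eta=O(|d|^2)$ is null too, and $E(\omega)=0$. This is impossible, so $E(|d|^4)>0$.

**Step 5: use of the compatibility identity.** Put $h_0=h$ in the situation of (c), and $h_0=h+1$ otherwise. Then $\nu<h_0$, and the range of $\Pi_{h_0-1}$ lies in $\mathcal W$.

Call a real linear form $\ell$ in $\xi=(d,s,s')$ *active* if $E(\ell^2|d|^2)>0$. We choose an active form $\ell$, an index $j$, and a real matrix $T(\xi)$ that is linear in $\xi$. Semicolons denote stacking of rows.

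*Case I: $s$ or $s'$ is active.* Let $\ell$ be that form, let $j=\nu+1$, and put
$$T(\xi)=\big((I-\Pi_\nu)\Gamma(d);\ A(d);\ F(s,-s')\big).$$

*Case II: neither is active.* Let $j$ be the smallest index with $\nu<j<h_0$ such that an entry of some $\Theta_j(v,y)$ is active, and let $\ell$ be that entry. If there is no such index, let $j=h_0$ and let $\ell$ be an active entry of $d$. Put
$$T(\xi)=\big(\Gamma(d);\ A(d)\big).$$

In both cases, $T(\xi)d$ is null by Step 4, and $\ell(I-\Pi_{j-1})d$ is null by (a)–(c).

The real matrix $M=E(\ell^2\xi\xi^\top)$ is positive semidefinite. Cholesky elimination on its first $m$ coordinates gives
$$M=\sum_i\xi_i\xi_i^\top+M_0,\qquad\xi_i=(d_i,s_i,s_i').$$
Here the $\xi_i$ lie in the span of the first $m$ columns of $M$, and the first $m$ rows of $M_0$ vanish. Consequently
$$\sum_i|d_i|^2=E(\ell^2|d|^2)>0,\qquad\sum_iT(\xi_i)d_i=E\big(\ell^2\,T(\xi)d\big)=0.\tag{12}$$

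A real linear form $\ell_1$ vanishes on all $\xi_i$ whenever $\ell_1d$ or $\ell\ell_1$ is null. So, on the span of the $\xi_i$,
$$d=\Pi_{j-1}d,\qquad\Theta_{j-1}(v,\cdot)=0,\qquad\Gamma_\nu(d)=sJ-s'J'.$$
The second equation follows from (7) if $j=\nu+1$, and from the minimality of $j$ otherwise. In Case II we also have $s=s'=0$ on this span.

Together with (9), these equations show in both cases that
$$\tilde H(d,d)[e]=|T(\xi)e|^2\tag{13}$$
for $\xi=(d,s,s')$ in the span and $e$ in the range of $\Pi_{j-1}$.

Write $T_i=T(\xi_i)$. Polarizing (13) and applying (4) to $d_a,d_b$ gives
$$\langle T_ad_a,T_bd_b\rangle=|T_ad_b|^2+|T_bd_a|^2-\langle T_ad_b,T_bd_a\rangle\ge0.$$
The vectors $T_id_i$ thus have nonnegative inner products, and by (12) they sum to zero. Hence they all vanish. By (13), $\tilde H(d_i,d_i)[d_i]=0$. Since $d_i\in\mathcal W$, every $d_i$ is zero, which contradicts (12). ∎

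**Proof of Theorem 2.1:** Let $\Phi$ be a monotone polynomial map of degree at most three on $R^N$, over an arbitrary real closed $R\supset\mathbb R$. Then $H=\frac12D^2S$ is constant and $H(x,x)\succeq O$. Put $P(x)=H(x,x)[x]$. By (4),
$$\tfrac12D^2P(x)[y]=3\big(H(x,x)[y]+H(y,y)[x]\big)\ge0.\tag{14}$$
Thus $P$ is convex and $P^{1/4}$ is a seminorm.

Let $y$ lie in the kernel of this seminorm. Then $P(x+ty)=P(x)$. So (14) and semidefiniteness give $H(y,\cdot)=0$ and $H(\cdot,\cdot)y=0$. The matrix $S(p+ty)$ is affine in $t$ and positive semidefinite, hence constant. For the same reason, $S(p)[y]$ does not depend on $p$.

Use coordinates $(x,y)$, where $y$ ranges over this kernel and $x\in R^m$ over a complement. Completing the square gives
$$S(x,y)[(d,d_y)]=\big|Wd_y+(A_0+A(x))d\big|^2+S_1(x)[d].$$
Here $W$ and $A_0$ are constant, $A$ is linear, and $S_1\succeq O$ has degree at most two. Let $H_1=\frac12D^2S_1$. On the $x$-space, $H(x,x)=H_1(x,x)+A(x)^\top A(x)$.

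The function $k$ is the integral of $S[(d,d_y)]$ along the segment between the two points, where $d=x-x'$ and $d_y=y-y'$. Therefore
$$\begin{aligned}k={}&\Big|Wd_y+\big(A_0+\tfrac12A(x+x')\big)d\Big|^2\\&+\tfrac12\big(S_1(x)+S_1(x')\big)[d]-\tfrac16H_1(d,d)[d]+\tfrac1{12}|A(d)d|^2.\end{aligned}$$

John's ellipsoid theorem transfers to $R$. So we may choose the coordinates with $|x|^4\le P(x)\le m^2|x|^4$. By (14), the coefficients of $H$, and hence those of $H_1$ and $A$, are then bounded. Their residues satisfy the hypotheses of Theorem 4.1 in case (G), applied to $S_1$. Passing to residues changes the last two terms above by $o(|d|^4)$. Hence $k\in\Sigma$. By Lemma 3.1 and the linear algebra in Lemma 2.4, the graph of $\Phi$ has a skew lift over $R$.

For each $r$, the coefficient vectors of maps having a skew lift of order $r$ form a semialgebraic set. We have shown that these sets cover the monotone maps of degree at most three over every $R$. By compactness, finitely many of them suffice. Lemma 2.4 now bounds the order of a factorization in terms of $N$.

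Finally, $k$ on $\mathcal F$ is the sum of the corresponding functions for $\Phi$ and $\mathcal F^0$. The latter has the form $|T(p)-T(p')|^2$ with at most $N$ components. Add the factorizations, pad with zeros, and apply Lemma 2.4. ∎

**Proof of Theorem 2.2:** Let $R=\mathbb R$, $p\in\mathcal F_\rho(K)$ and $p'\in\mathcal F_\rho(L)$. Both points are bounded. If $\bar p\ne\bar p'$, then $k(p,p')\in k(\bar p,\bar p')+\mathfrak m$ lies in $\Sigma$ by (3).

Otherwise, let $\mathcal T$ be the tangent space at the common residue. It is monotone and has dimension $N$. Put $\mathcal T_0=\{Y:(O,Y)\in\mathcal T\}$. Monotonicity gives $X\perp\mathcal T_0$ for all $(X,Y)\in\mathcal T$. Exchange the $\mathcal T_0$-components of $X$ and $Y$. This preserves $k$ and makes the projection of $\mathcal T$ to the first factor bijective. Locally, $\mathcal F$ is now the graph of a monotone semialgebraic $C^3$ map.

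Use the first factor as coordinates, and let $p_0$ be the common residue. The trapezoidal rule gives (5) with $A=0$. If $S(p_0)x=0$, the value of $k$ at the points over $p_0\pm tx$ is $\frac43t^4H(x,x)[x]+o(t^4)$ as $t\to0$. Quartic growth therefore gives $H(x,x)[x]>0$ for such $x\ne0$. Theorem 4.1 in case (L) shows that $k(p,p')\in\Sigma$. Lemmas 3.1 and 2.4 complete the proof. ∎

## 5 Limits of Linearization.

If a semialgebraic set has a lift, the maps $T,U,V$ in (2) can be chosen semialgebraic. This gives two obstructions.

**Theorem 5.1.** *The graph in Example 1.2 has no linear lift in which $U$ and $V$ are block-diagonal with blocks of order at most two.*

*Proof:* Restrict (2) to an arc of the parabola on which all maps are analytic and all blocks have constant rank. Each term is nonnegative, so each vanishes to fourth order at $x=x'$. Thus $T$ is constant.

If two corresponding blocks are both nonzero, they have the form $\mu ee^\top$ and $\nu ff^\top$, with $e,f$ an orthonormal basis of $\mathbb R^2$. Their contribution is $\mu(x)\nu(x')\langle e(x),f(x')\rangle^2$. It vanishes to fourth order only if $e$ is constant, and then it is zero. Hence $k=0$ on the arc, a contradiction. ∎

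A quadratic map that is monotone on a convex set always has a lift there, because $k=\frac12(S(x)+S(x'))[x-x']$. For cubic maps this is false.

**Theorem 5.2.** *For some $n$ there is a cubic map that is monotone on the spectrahedron*
$$\mathcal D=\{(x,Y)\in\mathbb R^n\times\mathcal S(n):Y\succeq xx^\top\}$$
*and whose graph over $\mathcal D$ has no linear lift.*

*Proof:* Let $P$ be a convex quartic form that is not a sum of squares [1, 18]. Let $\mathcal P$ be its symmetric four-linear form, extended linearly by $\mathcal P(yy^\top,a,b)=\mathcal P(y,y,a,b)$. Put
$$f(x,Y)=6\mathcal P(Y,x,x)-P(x),\qquad\Phi=(\nabla_xf,-\nabla_Yf).$$
The symmetric part of $D\Phi$ is $\mathbf{diag}\{12\mathcal P(Y-xx^\top,\cdot,\cdot),O\}$. By convexity of $P$, it is positive semidefinite on $\mathcal D$. At the points $(x,xx^\top)$ and $(x',x'x'^\top)$, expansion gives $k=2P(x-x')$.

We now use the argument of [19]. Given a lift, matrix square roots in (2) yield
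$$P(x-x')=\sum_j\Big(\sum_ia_{ij}(x)b_{ij}(x')\Big)^2$$
with semialgebraic $a_{ij}$. Fix a point $x'$ near which all $a_{ij}$ are analytic. Comparing the terms of lowest order in $x-x'$ writes $P$ as a sum of squares, a contradiction. ∎

## Appendix – Proof of Lemma 3.2.

We work in $\mathcal A[x]$, where $x$ is a tuple of indeterminates. A placement now also assigns values to $x$.

**Lemma A.1.**

(i) *Let $e\in\mathcal A[x]$, and let $\hat R\supset R$ be real closed. Suppose that, whenever $K,L$ are embedded over $R$ in real closed extensions $\hat K,\hat L$ of $\hat R$, the element $e$ becomes a sum of squares in $(\hat K\otimes_{\hat R}\hat L)[x]$, possibly after enlarging $\hat K$ and $\hat L$. Then $e\in\Sigma$.*

(ii) *Let $e\in\mathcal A$. If $e=O(1)$, then $e\in\mathcal B$. If $e=o(1)$, then $e\in\mathfrak m$. If $e$ vanishes at all placements, then $e=0$.*

*Proof:* Write $e$ as a polynomial in tuples $q$ from $K$ and $q'$ from $L$. An identity $\sum_i\alpha_i\beta_i=0$ between semialgebraic functions on a rectangle $P\times P'\ni(q,q')$ also holds in $\mathcal A$. To see this, choose a basis of the span of the $\alpha_i$.

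(i) Form the rectangles of Lemma 3.1 over $\hat R$. By compactness, finitely many of them cover an $R$-semialgebraic rectangle containing $(q,q')$. On it we obtain a sum-of-squares identity with $\hat R$-semialgebraic functions. By Tarski's principle, their parameters can be chosen in $R$. Evaluate at $(q,q')$.

(ii) By compactness, $|e|\le C$ on some rectangle containing $(q,q')$. If $e$ vanishes at all placements, it vanishes on such a rectangle, and so $e=0$. Let $r$ be the rank of $e$ on the rectangle. Choose an $r\times r$ submatrix $(e(a_i,b_j))$ whose absolute determinant exceeds half the supremum. Cramer's rule gives $e(q,q')=\sum_ic_i(q)e(a_i,q')$ with $|c_i|\le2$. Hence $e\in\mathcal B$. Its residue is zero if $e=o(1)$. ∎

We use the following consequences of Kaplansky's embedding theorem [10]. Every real closed field containing $\mathbb R$ embeds over $\mathbb R$ in a Hahn field $\mathbb R((t^G))$ with $G$ divisible. Every real closed extension of $\mathbb R((t^G))$ embeds over it in a larger Hahn field. In this embedding, a given positive element with value outside $G$ may be sent to a monomial. Infinitesimals are the elements with positive value $\operatorname{val}$.

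In the next two lemmas, $R,K,L$ are Hahn fields with groups $G\subset G_K,G_L$. All exponents are rational.

**Lemma A.2.** *Let $u\in K$ and $u'\in L$ be nonnegative, and let $j\ge0$ be an integer. If $e\in\mathcal A$ is $o((u+u')^j)$, then $e$ is a sum of terms $\mu u^wu'^{\,j-w}$ with $\mu\in\mathfrak m$ and $0\le w\le j$.*

*Proof:* If $j$, $u$ or $u'$ is zero, use Lemma A.1(ii). Otherwise write $e=\sum_i\alpha_i\beta'_i$ with nonzero factors. The part of a Hahn series supported on one coset of $G$ is an $R$-multiple of a monomial. By Gaussian elimination we may therefore assume that the values of the $\alpha_i$ are distinct modulo $G$.

Fix $i$. Let $G^*$ be the sum of $G_K$ and $G_L$ with their copies of $G$ identified. Let $\mathcal C\subset G^*$ be the pointed cone generated by their nonnegative elements. Put
$$\gamma_w=\operatorname{val}\alpha_i+\operatorname{val}\beta'_i-w\operatorname{val}u-(j-w)\operatorname{val}u'.$$
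If $\gamma_w\in\mathcal C\setminus\{0\}$ for some $w\in[0,j]$, the $i$-th term has the required form.

Otherwise, the rational cone generated by $\mathcal C$, $-\gamma_0$ and $-\gamma_j$ misses $-\mathcal C\setminus\{0\}$. Extend it to a cone $\mathcal C^*$ that is maximal with this property. Then $\mathcal C^*\cup-\mathcal C^*=G^*$. The quotient of $G^*$ by $\mathcal C^*\cap-\mathcal C^*$ is an ordered group containing $G_K$ and $G_L$, in which $\gamma_0,\gamma_j\le0$. Its Hahn field gives a placement at which $\alpha_i\beta'_i/(u+u')^j$ is not infinitesimal.

Twist the embedding of $K$ by $t^\gamma\mapsto\chi(\gamma)t^\gamma$, where $\chi:G_K/G\to\mathbb R_{>0}$ is a character. Distinct cosets give linearly independent functions of $\chi$. So for some $\chi$, the terms of least value in $e$ do not cancel. This contradicts the hypothesis. ∎

For the next lemma, let $u=t^\gamma$ with $\gamma\notin G$, and let $u'\in L$ have the same type. Identify $u$ with $u'$, so that the real closure $R_1$ of $R(u)$ lies in both $K$ and $L$. Put $\mathcal A_1=K\otimes_{R_1}L$, with subring $\mathcal B_1$ and ideal $\mathfrak m_1$ defined as before. In $\mathcal A$, the elements $u$ and $u'$ remain distinct.

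Choose an additive map $\theta:G_K\to\mathbb Q$ with $\theta(G)=0$ and $\theta(\gamma)=1$. The substitution
$$t^g\mapsto t^g(1+y/u)^{\theta(g)}\tag{15}$$
in the left factor defines a homomorphism $\iota:\mathcal A\to\mathcal A_1[[y]]$. It sends $u-u'$ to $y$, and $\mathfrak m$ into $\mathfrak m_1[[y/u]]$.

Let $\mathcal G_j$ be the set of sums of terms $\mu u^wu'^{\,w'}x^\alpha$ with $\mu\in\mathfrak m$, $w,w'\ge0$ and $w+w'+|\alpha|=j$.

**Lemma A.3.** *If $e\in\mathcal G_4$ and $\iota e$ has no terms of total degree at most three in $(x,y)$, then $\pm e\le_\Sigma\epsilon\big(|x|^2+(u-u')^2\big)^2$ for every $\epsilon$.*

*Proof:* Let $\mathcal O_1$ be the ring of bounded elements of $R_1$. For $a\in\mathcal O_1$, put $\Delta a=a\otimes1-1\otimes a\in\mathfrak m$. Torsion-free modules over a valuation ring are flat, so the kernel of $\mathcal B\to\mathcal A_1$ is generated by these $\Delta a$. With $0\le w\le1$, define
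$$\mathcal X=\{u^wu'^{\,1-w}-u'\},\qquad\mathcal X^\circ=\{u^wu'^{\,1-w}\Delta a\}.$$
Let $\mathcal N_i^j$ consist of sums of products $bf_1\cdots f_j$ with $b\in\mathcal B$, subject to two conditions:

- at least $i$ of the factors $f$ lie in $\mathcal X\cup\mathcal X^\circ$, and the others equal $u'$;
- either $b\in\mathfrak m$, or some factor lies in $\mathcal X^\circ$.

A real binary form in $u^{1/D},u'^{1/D}$ that is nonnegative for nonnegative arguments is a sum of squares of forms in $u^{1/2D},u'^{1/2D}$. So $f^2\le_\Sigma(u-u')^2$ for $f=u^wu'^{\,1-w}-u'\in\mathcal X$.

Also, $u'f-wu'(u-u')$ is a real combination of products of two elements of $\mathcal X$. Indeed, after division by $u'^2$, it is a polynomial in $\tau=(u/u')^{1/D}$ of degree at most $2D$ with a double zero at $1$. The products $(\tau^a-1)(\tau^b-1)$ with $a,b\le D$ span these polynomials.

We claim that every $a\in\mathcal O_1$ satisfies
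$$u'^2\Delta a\in\mathfrak m\,u'(u-u')+\mathcal N_2^2,\qquad(u^2+u'^2)(\Delta a)^2\le_\Sigma\epsilon(u-u')^2\ \text{ for all }\epsilon.\tag{16}$$
The elements satisfying (16) form a ring $\mathcal O'$ containing the bounded elements of $R$.

Let $a=cu^q$ be infinitesimal, with $c\in R$ and $0<|q|\le1$. Then $u\Delta a$ and $u'\Delta a$ are $\mathfrak m$-combinations of elements of $\mathcal X$. For example, if $q>0$ and $a'=cu'^q$,
$$u'\Delta a=a'(u^qu'^{\,1-q}-u'),\qquad u\Delta a=a(u-u^{1-q}u'^q).$$
For $q<0$, the same formulas hold with $|q|$ in place of $q$, with $a$ and $a'$ exchanged, and with the signs reversed. Taking powers shows that $\mathcal O'$ contains all bounded monomials $cu^q$.

Now let $a\in\mathcal O_1$ be a root of $\pi(T)=\sum c_iT^i$, where $c_i\in\mathcal O'$ and the derivative $D\pi(a)$ is a unit. For some $b\in\mathcal B$,
$$\big(1\otimes D\pi(a)+b\,\Delta a\big)\Delta a=-\sum_i(a\otimes1)^i\Delta c_i.$$
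Division by $1\otimes D\pi(a)$ gives the first part of (16). The square of the bracket dominates a positive real number by (3), and this gives the second part.

Thus $\mathcal O'$ is a henselian local ring containing the valuation ring of $R(u^{\mathbb Q})$. The henselization of that field has divisible value group and residue field $\mathbb R$. It is therefore real closed [5], and equals $R_1$. Hence $\mathcal O'=\mathcal O_1$, which proves (16).

The coefficient $e_\alpha$ of $x^\alpha$ lies in $\mathcal N_0^j$, where $j=4-|\alpha|$. Suppose that it lies in $\mathcal N_i^j$ with $i<j$. The relations above, applied using a spare factor $u'$, give
$$e_\alpha\equiv\mu u'^{\,j-i}(u-u')^i\pmod{\mathcal N_{i+1}^j},\qquad\mu\in\mathfrak m.$$
The coefficient of $y^i$ in $\iota e_\alpha$ vanishes, so $\mu$ maps to zero in $\mathcal A_1$. Hence $\mu$ is a $\mathcal B$-combination of elements $\Delta a$, and $e_\alpha\in\mathcal N_{i+1}^j$. By induction, $e_\alpha\in\mathcal N_j^j$. The assertion now follows from (3) and (16). ∎

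**Proof of Lemma 3.2:**

**Part (i).** Put $\delta=(x,p-p')$. We prove that $e+\epsilon|\delta|^4\in\Sigma$ whenever $e\in\mathcal A[x]$ is $o(|\delta|^4)$. The proof is by induction on $m$, for all base fields and all tuples $x$.

By Lemma A.1(i), we may take $R,K,L$ to be Hahn fields. Subtract a vector of $R^m$ from $p$ and $p'$ so that every nonzero $p_i$ has value outside $G$. Put $u=\max|p_i|$ and $u'=\max|p_i'|$, both zero if $m=0$. Interpolation in $x$ shows that $e$ has degree at most four, with coefficients $e_\alpha=o((u+u')^{4-|\alpha|})$. By Lemma A.2, $e\in\mathcal G_4$.

If $u^2+u'^2\le_\Sigma C|p-p'|^2$, the assertion follows from (3). This covers the case where $u$ or $u'$ is zero, and so starts the induction. It also covers the case where $p/u$ and $p'/u'$ have different residues $z,z'$, because the form $|uz-u'z'|^2$ is then positive on the nonnegative quadrant minus the origin.

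In the remaining case, make a real linear change of coordinates and multiply $u'$ by a factor with residue $1$, so that
$$p_1=u,\quad p_1'=u',\qquad p_i\ll u,\quad p_i'\ll u'\quad(i\ge2).$$
The old and new $|\delta|^4$ dominate each other in $\le_\Sigma$, up to real constants.

If an element of $R$ lies weakly between $u$ and $u'$, then one of them is an $\mathfrak m$-multiple of the other, and again $u^2+u'^2\le_\Sigma C|p-p'|^2$. Otherwise $u$ and $u'$ have the same type. After re-embedding $K$, we are in the setting of Lemma A.3.

Let $h\in\mathcal A_1[x,y]$ be the part of $\iota(e+\epsilon|\delta|^4)$ of total degree at most four. Put $\delta_1=(x,y,p_2-p_2',\dots,p_m-p_m')$. We claim that
$$h=\epsilon|\delta_1|^4+o(|\delta_1|^4).\tag{17}$$
Since $e+\epsilon|\delta|^4\in\epsilon(|x|^2+(u-u')^2)^2+\mathcal G_4$, we have
$$h=\epsilon|(x,y)|^4+o\big((u+|(x,y)|)^4\big).\tag{18}$$
This proves (17) at placements where $|\delta_1|/u$ is not infinitesimal.

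At any other placement, embed the target field over $K$ in a Hahn field. Since $y/u$ is infinitesimal, (15) defines an actual $R$-embedding of $K$. This gives a placement of $\mathcal A[x]$ at which $\delta=\delta_1+o(|y|)$. The value of $e+\epsilon|\delta|^4$ there differs from $h$ by $o(|(x,y)|^4)$. The hypothesis on $e$ now gives (17).

By induction, $h=|g|^2$ for a vector $g$ over $\mathcal A_1[x,y]$. By (18) and Lemma A.1(ii), $g$ has degree at most two, and its coefficients of degree $i$ lie in $u^{2-i}\mathcal B_1$. Taking residues in (18) shows that those of degree $i<2$ lie in $u^{2-i}\mathfrak m_1$.

We next make the coefficients of the monomials $x_ax_b$ real. Write $g=Dq+l$, where $q=(x_ax_b)_{a,b}$ and $l$ has degree at most one in $x$. Put $M=\bar D^\top\bar D+\epsilon I$. By (3), $M-D^\top D$ is a matrix sum of squares over $\mathcal B_1$. Append rows to $D$, and zeros to $l$, so that $D^\top D=M$. This adds to $h$ the term $\epsilon|x|^4$ and a quartic form in $x$ with coefficients in $\mathfrak m_1$. Now
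$$|Dq+l|^2=|M^{1/2}q+M^{-1/2}D^\top l|^2+|l-DM^{-1}D^\top l|^2.$$
Let $g_1$ consist of the two vectors on the right. Each entry of $g_1$ is a real quadratic form in $(x,y)$ plus terms $\mu u^{2-|\alpha|-i}x^\alpha y^i$ with $\mu\in\mathfrak m_1$ and $|\alpha|\le1$.

Lift the real forms to $\mathcal A[x]$ by $y\mapsto u-u'$. For $|\alpha|\le1$ and $i\le4$, the term $\mu u^{2-|\alpha|-i}x^\alpha y^i$ is the lowest term in the $\iota$-image of
$$4^i\hat\mu\,(u^{1/4}-u'^{1/4})^i\,u'^{\,2-|\alpha|-i/4}x^\alpha\in\mathcal G_2,$$
where $\hat\mu\in\mathfrak m$ lifts $\mu$. Correcting one power of $y$ at a time, we obtain a vector $\hat g$ with $\iota\hat g\equiv g_1$ through total degree four.

The element $e+\epsilon|\delta|^4+\epsilon|x|^4-|\hat g|^2$ lies in $\mathcal G_4$, since its real quartic parts cancel. Its $\iota$-image has no terms of degree at most three. Lemma A.3 therefore gives $e+3\epsilon|\delta|^4\in\Sigma$. This completes the induction.

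**Part (ii).** Extend $L$ by a positive infinitesimal $\tau$ that exceeds all infinitesimals of $L$. By (i), $|d|^4\pm\tau e$ are sums of squares over the extension. As in Lemma 3.1, these identities follow from finitely many relations. The values of $\tau$ for which the relations are solvable form an $L$-semialgebraic set. This set contains an interval around $\tau$ with endpoints in $L$, and hence a positive real number. That number can serve as $1/C$. ∎
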